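\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*{\QEDA}{\hfill\ensuremath{\triangle}}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill\ensuremath{\blacksquare}\par\vspace{1ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\LARGE\bf A Short Regret Analysis for Sequential Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent facing a sequence of related linear bandits can save exploration by learning the subspace that the tasks share. Qin, Menara, Oymak, Ching, and Pasqualetti proposed an algorithm for this purpose, with the regret bound $\tilde O(d\sqrt{\tau rN}+\tau r\sqrt N)$. Their argument rests on a rate of convergence for the learned subspace. We give a short, self-contained proof that does not need convergence: it is enough that the error in the subspace costs no more, up to a constant, than the exploration the algorithm performs anyway. The proof keeps the algorithm and the assumptions, removes the logarithmic factors, and covers any number of tasks. In a case study, we show that the learned subspace can indeed fail to converge to the true one.
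\end{abstract}

\section{Introduction}
Decision-making tasks often arrive one after another and depend on the same few features. An agent that identifies these features early can ignore all other directions in later tasks. Identifying them is expensive, however, so it matters how accurately they have to be known.

Qin et al.\ \cite{source} studied this trade-off for $\tau$ linear bandits, each lasting $N$ rounds, whose coefficients lie in an unknown $r$-dimensional subspace of $\R^d$. Their main theorem \cite[Theorem~3.5]{source} bounds the expected regret of their algorithm, SeqRepL, by $\tilde O(d\sqrt{\tau rN}+\tau r\sqrt N)$ when the tasks are diverse and $\tau>r^2$. The hard step of their proof is the assertion that, after $n$ cycles of the algorithm, the Frobenius error of the learned subspace decays like $n^{-1/2}$. Our aim is to prove the theorem without this step.

\textbf{Related Work.} For the decay estimate, \cite{source} refers to the extended paper \cite{extended}. The high-probability estimate stated there (Theorem~2 of the arXiv version) is larger by a factor $r$ than the one used in \cite{source}. The regret obtained there, with a different exploration length, is $\tilde O(dr\sqrt{\tau N}+\tau r\sqrt N)$. Duong, Wang, and Zhang \cite{boss,bress} dispense with task diversity, using other algorithms whose bounds contain a term of order $(\tau N)^{2/3}$.

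The closest argument to ours is that of Yang, Lei, Lee, and Du \cite{yang22} for tasks played concurrently. They treat the rectangular matrix of estimated coefficients as a perturbation of the true one and invoke a bound of Cai and Zhang \cite{caizhang}. We take the same view of the data. They also state the above rate for a different sequential algorithm; a gap in that analysis is pointed out in \cite{boss}.

Our individual tools are known, and we prove each in the form needed. The single-task estimate goes back to \cite{RT}, and to \cite{yang21} for an inexact subspace. The deterministic inequality \eqref{eq:det} is in essence the spectral-norm case of \cite[Theorem~5]{luo}; see also \cite{zhangxia}. The noise matrix is bounded by the usual net argument \cite[Section~4.4]{vershynin}.

\textbf{Paper Contribution.} We observe that a crude bound on the subspace error, which does not even tend to zero, already gives the theorem. The bound has two terms. One is absorbed by the cost of exploring $\R^d$, and the other by the cost of exploring the learned subspace. As a result, we need no concentration of a sample covariance around its mean, no $\sin\Theta$ theorem, and no failure events. The proof consists of two elementary lemmas and a count of cycles, and it relies on no cited result. It yields $O(d\sqrt{\tau rN}+\tau r\sqrt N)$ with explicit constants for every $\tau\ge1$.

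\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The column space of $A$ is $\Span(A)$, and $e_j$ is the $j$th standard basis vector. As in \cite{source}, the $O(\cdot)$ notation treats the parameters $\phi_{\min},\phi_{\max},c_1,\nu$ introduced below as constants, and $\tilde O(\cdot)$ also hides logarithms.

\section{Problem Setup}
Fix tasks $\theta_1,\dots,\theta_\tau\in\Span(B)$, where $B\in\R^{d\times r}$ has orthonormal columns. The agent plays the tasks in order, for $N$ rounds each, and knows neither $B$, the $\theta_i$, nor $\tau$. In a round $t$ belonging to task $i(t)$, it chooses $x_t\in\mathcal A$ and observes
\[
y_t=x_t^\top\theta_{i(t)}+\eta_t .
\]
Let $\mathcal F_{t-1}$ denote the history up to and including the choice of $x_t$. The following conditions hold throughout.

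\begin{assumption}\label{ass:basic}
(a) $\mathcal A$ is the unit ball of $\R^d$. (b) For all $i$, $0<\phi_{\min}\le\|\theta_i\|\le\phi_{\max}$. (c) For all $t$ and $\lambda\in\R$, $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$. \QEDA
\end{assumption}

Part (c) includes the independent $1$-sub-Gaussian noise of \cite{source}. By (a), the best mean reward for a task $\theta$ is $\|\theta\|$, so the regret is
\[
R_{\tau N}=\sum_{t=1}^{\tau N}\big(\|\theta_{i(t)}\|-x_t^\top\theta_{i(t)}\big).
\]

We use the noise only through one standard consequence of (c). Let $X=\sum_t b_t\eta_t$, where $b_t$ is $\mathcal F_{t-1}$-measurable and $\sum_tb_t^2\le\rho^2$ for a constant $\rho>0$. Then
\begin{equation}\label{eq:subg}
\E X^2\le\rho^2,\qquad \E e^{X^2/(4\rho^2)}\le\sqrt2 .
\end{equation}
Indeed, conditioning one round at a time gives $\E\exp(\lambda X-\frac{\lambda^2}{2}\sum_tb_t^2)\le1$, hence $\E e^{\lambda X}\le e^{\lambda^2\rho^2/2}$. Expanding at $\lambda=0$ gives the first bound. For the second, put $\lambda=g/(\sqrt2\rho)$ and average over an independent standard normal $g$, using $\E e^{g^2/4}=\sqrt2$.

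\section{Regret of Sequential Representation Learning}
We begin with the price of using an inexact representation in one task. We then bound the error of the representation that SeqRepL learns, and add up the prices.

\subsection{Cost of an inexact representation}
The two sub-algorithms of \cite{source} are instances of one explore-then-commit (ETC) rule. Its input is a matrix $A=[a_1,\dots,a_k]$ with orthonormal columns, chosen before the task starts and possibly depending on the past.

\textbf{\textit{1) The ETC rule.}} Play $a_1,\dots,a_k$ cyclically for $\lceil k\sqrt N\rceil$ rounds. Let $\bar y_j$ be the average reward of $a_j$, and set $\hat\theta=\sum_j\bar y_ja_j$. By orthonormality, this is the least-squares estimate over $\Span(A)$. In the remaining rounds, play a maximizer of $x^\top\hat\theta$ over $\mathcal A$.

\textbf{\textit{2) RE and RT algorithms.}} Representation exploration (RE) is the case $k=d$. Representation transfer (RT) with an estimate $\hat B\in\R^{d\times r}$ is the case $k=r$ with $\Span(A)=\Span(\hat B)$. For RE to be defined, its exploration rounds must fit into a task, that is, $N\ge d^2$.

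From now on, let $\rho^2=2/\sqrt N$. Each $a_j$ is explored in a fixed set of $m_j\ge\lfloor\sqrt N\rfloor\ge\rho^{-2}$ rounds. If $\bar\eta_j$ denotes the average noise in these rounds, then
\begin{equation}\label{eq:est}
\hat\theta=AA^\top\theta+\sum_{j=1}^k\bar\eta_ja_j .
\end{equation}
We measure the error of $A$ by
\[
\varepsilon(A)=\|(I-AA^\top)B\| .
\]
This quantity depends only on $\Span(A)$ and is zero for RE.

\begin{lemma}[\textbf{Regret of One Task}]\label{lem:task}
Let $\kappa=4\phi_{\max}+4/\phi_{\min}$. On any of the tasks, the regret $R_N$ of the ETC rule satisfies $\E R_N\le\kappa k\sqrt N+2\phi_{\max}N\E[\varepsilon(A)^2]$. \QEDA
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:task}}
Let $\theta$ be the task and $x$ the committed action. If $\hat\theta\ne0$, then $x=\hat\theta/\|\hat\theta\|$, and
\[
\big\|\|\theta\|x-\theta\big\|\le\big|\|\theta\|-\|\hat\theta\|\big|+\|\hat\theta-\theta\|\le2\|\hat\theta-\theta\| .
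\]
The square of the left side is $2\|\theta\|(\|\theta\|-x^\top\theta)$. So each committed round has regret at most $2\|\hat\theta-\theta\|^2/\|\theta\|$. This also holds if $\hat\theta=0$, since no round has regret above $2\|\theta\|$. By \eqref{eq:est}, Pythagoras' theorem, \eqref{eq:subg}, and $\theta\in\Span(B)$,
\[
\E\|\hat\theta-\theta\|^2\le\|\theta\|^2\E[\varepsilon(A)^2]+k\rho^2 .
\]
The committed rounds therefore cost at most $2\phi_{\max}N\E[\varepsilon(A)^2]+4k\sqrt N/\phi_{\min}$ in expectation. There are at most $2k\sqrt N$ exploration rounds, and each costs at most $2\phi_{\max}$.
\end{pfof}

The lemma shows how much accuracy is worth having. RT spends order $r\sqrt N$ rounds on exploration even with the exact representation. A squared error of order $r/\sqrt N$ thus changes its regret bound only by a constant factor.

\subsection{Learning the representation across tasks}
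\textbf{\textit{3) SeqRepL algorithm.}} Given an integer $L$, cycle $n=1,2,\dots$ proceeds as follows, until the tasks run out.
\begin{itemize}
\item Play $L$ tasks with RE.
\item Form $\hat P=\sum\hat\theta_i\hat\theta_i^\top$, summing over all $nL$ tasks played with RE so far. Let $\hat B_n$ consist of orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat P$, with ties broken arbitrarily.
\item Play $nL$ tasks with RT, using $\hat B_n$.
\end{itemize}
The integer $L$ comes from the diversity condition of \cite{source}.

\begin{assumption}\label{ass:div}
There are constants $c_1,\nu>0$ such that, with $L=c_1r$, every $L$ consecutive tasks satisfy $\sigma_r\big(\sum_{i=s+1}^{s+L}\theta_i\theta_i^\top\big)\ge\nu$. \QEDA
\end{assumption}

\begin{lemma}[\textbf{Error of the Learned Representation}]\label{lem:rep}
Under Assumption~\ref{ass:div}, every estimate $\hat B_n$ formed by SeqRepL satisfies
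$\E[\varepsilon(\hat B_n)^2]\le\dfrac{384}{\nu\sqrt N}\Big(\dfrac dn+L\Big)$. \QEDA
\end{lemma}

\begin{pfof}{Lemma~\ref{lem:rep}}
We may assume $r<d$, since otherwise the error is zero. Let $K=nL$. Collect the $K$ tasks played with RE as the columns of $W\in\R^{d\times K}$, and their estimates as the columns of $\hat W=W+Z$. Then $\hat P=\hat W\hat W^\top$.

\emph{Step 1: the error is controlled by $\|Z\|$.} Choose a unit vector $u\perp\Span(\hat B_n)$ with $\|B^\top u\|=\varepsilon(\hat B_n)$. The span of the top $r+1$ eigenvectors of $\hat P$ has dimension $r+1$, so it contains a unit vector $w\perp\Span(B)$. Since $W^\top w=0$,
\[
\|\hat W^\top u\|^2\le\sigma_{r+1}(\hat P)\le\|\hat W^\top w\|^2=\|Z^\top w\|^2\le\|Z\|^2 .
\]
Each of the $n$ blocks of $L$ consecutive tasks in $W$ contributes to $WW^\top$ a positive semidefinite matrix with range in $\Span(B)$ and $r$th eigenvalue at least $\nu$. Hence $WW^\top\succeq n\nu BB^\top$, and
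\begin{equation}\label{eq:det}
\sqrt{n\nu}\,\varepsilon(\hat B_n)\le\|W^\top u\|\le\|\hat W^\top u\|+\|Z\|\le2\|Z\| .
\end{equation}

\emph{Step 2: the size of $Z$.} By \eqref{eq:est}, column $i$ of $Z$ is $\sum_j\bar\eta_{ij}a_{ij}$, where $a_{i1},\dots,a_{id}$ is the orthonormal basis used in that task. For fixed unit vectors $p\in\R^d$ and $v\in\R^K$, the number $p^\top Zv$ is therefore a weighted sum of the $\eta_t$. The squared weights add up to
\[
\sum_{i,j}v_i^2(p^\top a_{ij})^2/m_j\le\rho^2 ,
\]
so \eqref{eq:subg} applies to it.

Take maximal $\frac14$-separated subsets $\mathcal U$ and $\mathcal V$ of the unit spheres of $\R^d$ and $\R^K$. In each set, the open balls of radius $\frac18$ around the points are disjoint and lie in a ball of radius $\frac98$. Comparing volumes gives $|\mathcal U||\mathcal V|\le9^{d+K}$. By maximality, every unit vector is within $\frac14$ of the corresponding set. Moving a top pair of singular vectors $(p,v)$ of $Z$ to nearest points of $\mathcal U$ and $\mathcal V$ thus changes $p^\top Zv$ by at most $\|Z\|/2$. Hence $\|Z\|\le2\max_{\mathcal U\times\mathcal V}p^\top Zv$. Jensen's inequality and \eqref{eq:subg} now give
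\begin{align*}
\exp\frac{\E\|Z\|^2}{16\rho^2}&\le\sum_{(p,v)\in\mathcal U\times\mathcal V}\E\exp\frac{(p^\top Zv)^2}{4\rho^2}\\
&\le\sqrt2\cdot9^{d+K}\le e^{3(d+K)} .
\end{align*}
So $\E\|Z\|^2\le96(d+nL)/\sqrt N$. Squaring \eqref{eq:det} and taking expectations proves the lemma.
\end{pfof}

\begin{theorem}[\textbf{Regret of SeqRepL}]\label{thm:main}
Let Assumption~\ref{ass:div} hold, and put $\mu=768\phi_{\max}/\nu$. For every $\tau\ge1$, the regret of SeqRepL satisfies
\begin{equation}\label{eq:main}
\E R_{\tau N}\le(\kappa+\mu)\,d\sqrt{2\tau LN}+(\kappa r+\mu L)\,\tau\sqrt N .
\end{equation}
Since $L=c_1r$, this is $O(d\sqrt{\tau rN}+\tau r\sqrt N)$. \QEDA
\end{theorem}

This is \cite[Theorem~3.5]{source} with the logarithmic factors and the condition $\tau>r^2$ removed. In \eqref{eq:main}, the terms with $\kappa$ would appear even if every $\hat B_n$ were exact. The terms with $\mu$ pay for the error, and they are of the same orders.

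\begin{pfof}{Theorem~\ref{thm:main}}
By Lemmas~\ref{lem:task} and~\ref{lem:rep}, an RE task has expected regret at most $\kappa d\sqrt N$, and an RT task in cycle $n$ has expected regret at most
\[
\mu\frac dn\sqrt N+(\kappa r+\mu L)\sqrt N .
\]
Cycle $n$ has at most $L$ RE tasks and at most $nL$ RT tasks. The terms containing $d$ thus add up to at most $(\kappa+\mu)dL\sqrt N$ per cycle. If $M$ cycles are started, then
\[
\E R_{\tau N}\le(\kappa+\mu)\,dML\sqrt N+(\kappa r+\mu L)\,\tau\sqrt N .
\]
For $\tau\ge L$ we have $\tau\ge LM^2/2$. This is clear if $M=1$. If $M\ge2$, the first $M-1$ cycles already contain $L(2+\dots+M)\ge LM^2/2$ tasks. Hence $ML\le\sqrt{2\tau L}$, which gives \eqref{eq:main}. For $\tau<L$ only RE is used, and the expected regret is at most $\kappa d\tau\sqrt N\le\kappa d\sqrt{\tau LN}$.
\end{pfof}

\section{Case Study of Weakly Diverse Tasks}
The bound in Lemma~\ref{lem:rep} does not vanish as $n\to\infty$, and for this reason $\nu$ enters the term of \eqref{eq:main} that is linear in $\tau$. The decay estimate used in \cite{source} would avoid both features. The following example, which is not needed for the theorem, shows that neither can be avoided under the stated assumptions. Its mechanism is known: estimation errors with unequal variances bias the leading eigenvectors (see, e.g., \cite{cck}).

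Let $d=3$, $r=L=2$, and $B=[e_1,e_2]$. Let RE use the basis $e_1,e_2,e_3$, and let the committed action be $0$ if $\hat\theta=0$. For an integer $q\ge3$, consider two models of independent noise.
\begin{enumerate}
\item[(i)] Let $N=q^2$ and $\nu=1/q$. The noise is standard normal when RE explores $e_3$, and zero otherwise.
\item[(ii)] Let $N=q^2+q$ and $\nu=1/N$. The noise is standard normal in every round. Here $\lceil3\sqrt N\rceil=3q+2$, so RE explores $e_1,e_2,e_3$ for $q+1,q+1,q$ rounds.
\end{enumerate}
In both models the error of RE has mean zero and covariance $\gamma I+\nu e_3e_3^\top$, with $\gamma=0$ in (i) and $\gamma=1/(q+1)$ in (ii). The schedule of SeqRepL is deterministic, so we may set $\delta=\sqrt{\nu/2}<1/2$ and define
\[
\theta_i=\begin{cases}
e_1+(-1)^i\delta e_2&\text{if task $i$ is played with RE},\\
e_2+(-1)^i\delta e_1&\text{if task $i$ is played with RT}.
\end{cases}
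\]
For two consecutive tasks of the same type, $\sum\theta_i\theta_i^\top$ has nonzero eigenvalues $2$ and $\nu$. Two consecutive tasks of different types are orthogonal and have norm above $1$. Both assumptions therefore hold, with $\phi_{\min}=1$ and $\phi_{\max}=2$.

The cycles make independent, identically distributed contributions to $\hat P$. By the strong law of large numbers, almost surely
\[
\hat P/(2n)\to\gamma I+\diag(1,\nu/2,\nu).
\]
Thus $\hat B_n\hat B_n^\top\to\diag(1,0,1)$ and $\varepsilon(\hat B_n)\to1$: the algorithm learns $e_3$ in place of $e_2$.

All actions of RT lie in $\Span(\hat B_n)$. Each of its rounds therefore has regret at least $\|\theta_i\|-\|\hat B_n\hat B_n^\top\theta_i\|$, which tends to $\sqrt{1+\delta^2}-\delta>1/2$. The fraction of RT tasks tends to one, so Fatou's lemma gives
\[
\liminf_{\tau\to\infty}\E R_{\tau N}/\tau\ge N/2 .
\]
In model (i) the right side equals $\sqrt N/(2\nu)$. Since $q$ is arbitrary, the factor $1/\nu$ in the second term of \eqref{eq:main} has the right order. Model (ii) shows that this term must depend on $\nu$ even for identically distributed Gaussian noise.

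\section{Concluding Remarks}
We have proved the regret bound of SeqRepL from a dimension count, a net argument, and the curvature of the unit ball. The proof is short because it asks the learned representation only to be as accurate as the transfer phase can use. Like the theorem of \cite{source}, it concerns a single context; the cost of detecting context changes is a separate question. It would be interesting to know whether an equally short argument gives the same rate, for a suitable algorithm, without task diversity.

\end{document}
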